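\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UG}{\mathcal{U}^{\mathtt{G}}}
\newcommand{\UB}{\mathcal{U}^{\mathtt{B}}}
\newcommand{\UA}{\mathcal{U}_{\alpha}}

\title{A Short Proof of the Biased Learning Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Bayesian decision maker chooses repeatedly between a safe option and a risky
one, which is in fact the better of the two. De~Lara's Biased Learning Theorem
says that she either learns the probability of the bad outcome, or stops taking
risks and overestimates it, and that her chance of stopping decreases to zero as
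the bad outcome becomes rare. We prove the whole theorem in about a page. The
proof rests on the remark that the expected gains of all strategies over the
safe option change sign at the same critical probability. It uses neither
dynamic programming nor allocation indices, and the only result it quotes is the
strong law of large numbers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A diner who falls ill after a meal may never return to the restaurant, and so
never finds out that the meal was an exception. A diner who thinks too well of a
restaurant keeps going, and is corrected. This asymmetry is known as the hot
stove effect~\cite{DenrellMarch}, and it also affects people who process
information perfectly~\cite{LeMensDenrell}. That optimal experimentation can end
in a false belief has been studied by economists since
Rothschild~\cite{Rothschild}; see~\cite{Banihashem,Kaji} for recent results on
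such failures of learning.

De~Lara~\cite{DeLara} gives the effect a precise form for a discounted Bernoulli
bandit with one safe arm. His \emph{Biased Learning Theorem}
\cite[\S3.2.4]{DeLara} gives the direction of the final error, and shows how the
probability of an error varies with the environment. The first version
of~\cite{DeLara} takes the properties of the optimal strategy from the theory of
the Gittins index~\cite{Gittins,BerryFristedt}. The revised version, to which we
refer throughout, uses the theory of control under imperfect
observation~\cite{BertsekasShreve}, a monotonicity property of the value
function, and an induction on products of functions of the posterior.

The central fact is that good news never makes the decision maker stop. It is
classical \cite{BJK,Bellman,BerryFristedt}. A standard way to obtain it is to
write the dynamic programming equation, show by induction on the horizon that
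the value is monotone in the belief, and pass to the limit; see
\cite[Sect.~3 and~4]{Yu} for a concise treatment.

In this paper, we use the fact that behavior depends only on the \emph{sign} of
the gain over the safe option. The sign can be followed one strategy at a time,
directly in infinite horizon: a strategy that is profitable now is still
profitable if it is started after a good outcome. A coupling and a union bound
then finish the proof.

The tools are not ours. Our formula for the gain is a discounted form of Wald's
identity~\cite{Wald}, and is close to the expression of the break-even value of
a bandit as a maximal ratio \cite{BJK,Gittins}. Integrating a function with one
sign change against a monotone likelihood is an idea of Karlin and
Rubin~\cite{KarlinRubin} (see also~\cite{Athey}). The coupling is the usual one,
applied to a bandit algorithm in~\cite{LPT}, for instance. Our contribution is
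the short and complete proof of De~Lara's theorem that they yield together.

Sect.~\ref{sec:model} recalls the model and Sect.~\ref{sec:bias} states the
results. In Sect.~\ref{sec:discussion}, we compare the proofs and add a rate of
convergence. The proofs are in Appendix~\ref{sec:proofs}, where
\S\ref{proof:sign} and~\S\ref{proof:main} make up the entire proof of the
theorem.

\section{A model of repeated choice between a safe and a risky option}
\label{sec:model}

We describe the problem of~\cite{DeLara}, in lighter notation,
in~\S\ref{sec:problem}, and its optimal decision maker (DM)
in~\S\ref{sec:optimal}.

\subsection{The maximization problem}
\label{sec:problem}

\subsubsection*{Outcomes and strategies}

Nature produces outcomes $X_1,X_2,\ldots$ in $\{0,1\}$, where $1$ is bad and $0$
is good. For $q\in[0,1]$, we write $\PP_q$ for the law under which they are
independent and equal to~$1$ with probability~$q$, and $\EE_q$ for the
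expectation. At stage $t=0,1,\ldots$, the DM either experiments ($A_t=1$) and
then sees~$X_{t+1}$, or avoids ($A_t=0$) and sees nothing. A
\emph{strategy}~$\sigma$ specifies each~$A_t$ as a function of the earlier
observations. In particular, $A_t$ is a function of $X_1,\ldots,X_t$.

\subsubsection*{Payoffs and gains}

Avoiding pays~$\UA$. Experimenting pays~$\UG$ if the outcome is good and~$\UB$
if it is bad, where $\UB<\UA<\UG$. In terms of the \emph{critical probability}
\[
  p_c=\frac{\UG-\UA}{\UG-\UB}\in(0,1),
\]
the payoff at stage~$t$ is $\UA+(\UG-\UB)A_t(p_c-X_{t+1})$. Payoffs are
discounted by a factor $\rho\in[0,1)$. Under~$\PP_q$, the expected discounted
payoff of~$\sigma$ is thus $\UA/(1-\rho)+(\UG-\UB)g_\sigma(q)$, where
\begin{equation}
  g_\sigma(q)=\sum_{t=0}^{\infty}\rho^t\,\EE_q\bigl[A_t(p_c-X_{t+1})\bigr]
  \label{eq:gain}
\end{equation}
is the \emph{gain} of~$\sigma$. The function~$g_\sigma$ is a uniform limit of
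polynomials, and $|g_\sigma|\le 1/(1-\rho)$.

\subsubsection*{Beliefs}

The DM's belief about~$q$ is a beta distribution~$\beta_{a,b}$, with $a,b>0$.
Its density is proportional to $q^{a-1}(1-q)^{b-1}$, its mean is $m=a/(a+b)$,
and
\begin{equation}
  q\,\beta_{a,b}(dq)=m\,\beta_{a+1,b}(dq),\qquad
  (1-q)\,\beta_{a,b}(dq)=(1-m)\,\beta_{a,b+1}(dq).
  \label{eq:bayes}
\end{equation}
So Bayes' rule adds~$1$ to~$a$ when a bad outcome is seen, and adds~$1$ to~$b$
when a good one is seen. We write $(a_t,b_t)$ for the parameters at stage~$t$.
The DM's \emph{estimate} of the probability of the bad outcome is
$m_t=a_t/(a_t+b_t)$.

Maximizing the expected discounted payoff under the belief~$\beta_{a,b}$ amounts
to attaining
\begin{equation}
  W(a,b)=\sup_\sigma\int_0^1 g_\sigma(q)\,\beta_{a,b}(dq).
  \label{eq:W}
\end{equation}
We have $W\ge0$, since always avoiding has zero gain.

\subsection{The optimal decision maker}
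\label{sec:optimal}

The value function of~\cite{DeLara} is $V=\UA/(1-\rho)+(\UG-\UB)W$, and the
optimal DM of \cite[\S2.2]{DeLara} experiments exactly when $V>\UA/(1-\rho)$.
The following definition therefore describes the same DM, with the same
treatment of ties.

\begin{definition}
\label{def:DM}
The \emph{optimal DM} experiments at stage~$t$ if $W(a_t,b_t)>0$, and avoids if
$W(a_t,b_t)=0$. We denote by~$\tau$ the first stage at which she avoids, with
$\tau=\infty$ if there is none.
\end{definition}

The next, standard, fact justifies the name. Nothing below depends on it, but we
prove it in~\S\ref{proof:optimal} for completeness.

\begin{proposition}
\label{pr:optimal}
Started from any $(a,b)$, the strategy of Definition~\ref{def:DM} attains the
supremum in~\eqref{eq:W}.
\end{proposition}

\section{Accurate and biased estimates}
\label{sec:bias}

In~\S\ref{sec:sign}, we state all that we need to know about the optimization
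problem. In~\S\ref{sec:theorem}, we place the optimal DM in an objective
environment.

\subsection{When experimenting is worthwhile}
\label{sec:sign}

The following classical properties are proved in~\S\ref{proof:sign}. The second
implication in~(i) is the stay-with-a-winner rule, called ``euphorism''
in~\cite{DeLara}.

\begin{proposition}
\label{pr:sign}
For all $a,b>0$:
\begin{itemize}
\item[\textup{(i)}]
$W(a+1,b)>0\implies W(a,b)>0\implies W(a,b+1)>0$;
\item[\textup{(ii)}]
$W(a,b)=0\implies a/(a+b)\ge p_c$.
\end{itemize}
\end{proposition}

\subsection{Learning in an objective environment}
\label{sec:theorem}

Let the outcomes now follow~$\PP_p$, where the objective probability~$p$ is
unknown to the DM. The risky option is objectively the better one when $p<p_c$.
The environment is then said to be \emph{prone to risk-taking}.

\begin{theorem}[Biased Learning Theorem, De~Lara~\cite{DeLara}]
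\label{th:main}
Let the prior be $\beta_{a_0,b_0}$, where $a_0,b_0>0$ are real numbers such that
$W(a_0,b_0)>0$. Then $\tau\ge1$, and the optimal DM experiments at all stages
$t<\tau$ and avoids at all stages $t\ge\tau$. Moreover, the following hold for
$p\in[0,1]$.
\begin{enumerate}
\item \label{it:accurate}
On $\{\tau=\infty\}$, we have $m_t\to p$, $\PP_p$-almost surely.
\item \label{it:biased}
On $\{\tau<\infty\}$, we have $m_\tau\ge p_c$. In an environment prone to
risk-taking, the final estimate is therefore too high: $p<p_c\le m_\tau$.
\item \label{it:monotone}
The function $p\mapsto\PP_p(\tau<\infty)$ is nondecreasing on $[0,1]$.
\item \label{it:limit}
As $p\downarrow0$, we have $\PP_p(\tau<\infty)\downarrow0$ and
$\PP_p(\tau=\infty)\uparrow1$.
\end{enumerate}
\end{theorem}

The proof is in~\S\ref{proof:main}. The theorem is stated in~\cite{DeLara} for
$p<p_c$; the other environments are treated there in~\S3.2.3.\footnote{One
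sentence of the statement in~\cite{DeLara} associates accurate estimation with a
\emph{more} likely bad outcome. We take this to be a slip for \emph{less}
likely, in agreement with the rest of that statement and with Table~3 there.}
The inequality $m_\tau\ge p_c$ can be rewritten as
$m_\tau\UB+(1-m_\tau)\UG\le\UA$. Thus a DM who stops when $p<p_c$ is also
mistaken about which option is better.

\section{Discussion}
\label{sec:discussion}

We compare our argument with the original one in~\S\ref{sec:comparison}, sharpen
item~\ref{it:limit} in~\S\ref{sec:rate}, and conclude in~\S\ref{sec:conclusion}.

\subsection{Comparison with the original proof}
\label{sec:comparison}

Items~\ref{it:accurate} and~\ref{it:biased} are the easy part, and we obtain
them as De~Lara does. The differences concern items~\ref{it:monotone}
and~\ref{it:limit}.

\subsubsection*{Why follow the sign and not the value?}

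In \cite[\S A.3]{DeLara}, monotonicity of the value function is deduced from a
comparison of one-stage payoffs for each fixed decision. The conclusion is true,
but strategies that react to observations call for a further argument, such as
the induction in~\cite{Yu}. Indeed, their gains need not be monotone
in~$q$.\footnote{Experiment once, then experiment forever if the outcome was
good and avoid forever otherwise. The gain is $(p_c-q)(1-\rho q)/(1-\rho)$,
which increases near $q=1$ when $\rho$ is close to~$1$.}
By contrast, every gain is nonnegative to the left of~$p_c$ and nonpositive to
the right, and this is all that Proposition~\ref{pr:sign}(i) requires. The
induction of \cite[\S A.4]{DeLara} is then replaced by a coupling.

\subsubsection*{Why does the limit need an estimate?}

In \cite[\S A.5]{DeLara}, the stopping probability is shown to be monotone and
to vanish at $p=0$. These two facts alone do not give the limit. To see this,
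leave the beta family and take the prior $(1-\eta)\delta_0+\eta\delta_r$, with
$0<\eta<p_c<r<1$. The estimate stays below~$p_c$ until the first bad outcome, at
which point the posterior becomes~$\delta_r$ and the DM stops. The stopping
probability is~$0$ for $p=0$, and~$1$ for every $p>0$. For beta priors, the
bound~\eqref{eq:union} below supplies the missing continuity.

\subsection{How unlikely is the bias?}
\label{sec:rate}

Let $S_t=X_1+\cdots+X_t$ and $\lambda=p_c/(1+a_0)$. We show
in~\eqref{eq:fraction} that the DM can stop only at a stage $t\ge1$ with
$S_t\ge\lambda t$. Doob's maximal inequality, applied to the reversed martingale
$S_t/t$ \cite[Chap.~4]{Durrett}, states that
$\PP_p(S_t\ge\lambda t\text{ for some }t\ge1)\le p/\lambda$. Using it in place
of our union bound gives, under the assumptions of Theorem~\ref{th:main},
\[
  \PP_p(\tau<\infty)\le(1+a_0)\,\frac{p}{p_c}.
\]
This bound depends on neither $\rho$ nor~$b_0$. Its order in~$p$ cannot be
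improved in general. For $\rho=0$, $p_c=1/2$ and $(a_0,b_0)=(1,2)$, the DM stops
if the first outcome is bad, so that $\PP_p(\tau<\infty)\ge p$.

\subsection{Conclusion}
\label{sec:conclusion}

The Biased Learning Theorem uses little of the optimization problem behind it.
A strategy determines how often the risk is taken, but the environment alone
determines whether taking it pays. From this it follows that the DM stops only
with a pessimistic estimate, and only after a proportion of bad outcomes that is
unlikely when such outcomes are rare.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{pr:optimal}}
\label{proof:optimal}

\begin{proof}
A strategy~$\sigma$ consists of a first decision and of a freely chosen
continuation strategy for each possible first observation. If it first avoids
and continues with~$\sigma'$, then $g_\sigma=\rho g_{\sigma'}$. If it first
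experiments and continues with~$\sigma^x$ after outcome~$x$, then
$g_\sigma(q)=p_c-q+\rho q\,g_{\sigma^1}(q)+\rho(1-q)g_{\sigma^0}(q)$.
Integrating with the help of~\eqref{eq:bayes} and taking suprema, we get
\[
  W(a,b)=\max\bigl\{\rho W(a,b),\;
  p_c-m+\rho m\,W(a+1,b)+\rho(1-m)W(a,b+1)\bigr\}.
\]
The first term attains the maximum if $W(a,b)=0$, and the second does if
$W(a,b)>0$. Let $J(a,b)$ be the integral in~\eqref{eq:W} for the strategy of
Definition~\ref{def:DM} started from $(a,b)$. In each of the two cases, $J(a,b)$
equals the corresponding term with $J$ in place of~$W$. Subtracting gives
$\sup|W-J|\le\rho\sup|W-J|$. As $W$ and~$J$ are bounded, $W=J$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:sign}}
\label{proof:sign}

\begin{proof}
Under~$\PP_q$, the decision~$A_t$ is independent of~$X_{t+1}$, so
that~\eqref{eq:gain} becomes
\begin{equation}
  g_\sigma(q)=(p_c-q)\sum_{t=0}^{\infty}\rho^t\,\PP_q(A_t=1).
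  \label{eq:wald}
\end{equation}
Hence $(p_c-q)g_\sigma(q)\ge0$ for all $\sigma$ and~$q$. Each of the
inequalities
\[
  \frac{q}{p_c}\,g_\sigma(q)\;\le\;g_\sigma(q)\;\le\;
  \frac{1-q}{1-p_c}\,g_\sigma(q)
\]
is a rearrangement of this one. Integrate them against~$\beta_{a,b}$,
use~\eqref{eq:bayes}, and take the supremum over~$\sigma$:
\[
  \frac{m}{p_c}\,W(a+1,b)\;\le\;W(a,b)\;\le\;\frac{1-m}{1-p_c}\,W(a,b+1).
\]
This proves~(i). For the strategy that always experiments, \eqref{eq:wald} gives
$W(a,b)\ge(p_c-m)/(1-\rho)$, which proves~(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{proof:main}

\begin{proof}
Avoiding leaves the belief unchanged, so a DM who avoids once avoids forever.
Until then she sees every outcome. With $S_t=X_1+\cdots+X_t$, we thus have
$(a_t,b_t)=(a_0+S_t,\,b_0+t-S_t)$ for $t\le\tau$, and
\begin{equation}
  \tau=\inf\{t\ge0 : W(a_0+S_t,\,b_0+t-S_t)=0\}.
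  \label{eq:tau}
\end{equation}
Since $W(a_0,b_0)>0$, we have $\tau\ge1$. Below, (i) and~(ii) refer to
Proposition~\ref{pr:sign}.

\begin{enumerate}
\item
On $\{\tau=\infty\}$, we have $m_t=(a_0+S_t)/(a_0+b_0+t)$, which tends to~$p$
almost surely by the strong law of large numbers.

\item
On $\{\tau<\infty\}$, we have $W(a_\tau,b_\tau)=0$, hence $m_\tau\ge p_c$
by~(ii).

\item
Realize all the laws~$\PP_p$ at once by setting $X_t=\mathbf{1}_{\{Z_t<p\}}$,
where the~$Z_t$ are independent and uniform on $[0,1)$. Lowering~$p$ can only
turn bad outcomes into good ones. At any given stage, each such change among the
past outcomes replaces a pair $(a+1,b)$ in~\eqref{eq:tau} by $(a,b+1)$, which
preserves the positivity of~$W$ by~(i). So lowering~$p$ cannot decrease~$\tau$.

\item
Suppose that $\tau=t<\infty$. Then $S_t\ge1$, because $W(a_0,b_0+t)>0$ by~(i).
Together with item~\ref{it:biased}, this gives
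$(1+a_0)S_t\ge a_0+S_t\ge p_c(a_0+b_0+t)\ge p_ct$, that is,
\begin{equation}
  S_t\ge\lambda t,\qquad\text{where }\lambda=p_c/(1+a_0)>0.
  \label{eq:fraction}
\end{equation}
At most~$2^t$ values of $(X_1,\ldots,X_t)$ satisfy~\eqref{eq:fraction}, and each
has probability at most~$p^{\lambda t}$. Therefore, as soon as $2p^\lambda<1$,
\begin{equation}
  \PP_p(\tau<\infty)\le\sum_{t=1}^{\infty}(2p^\lambda)^t
  =\frac{2p^\lambda}{1-2p^\lambda}.
  \label{eq:union}
\end{equation}
The right-hand side tends to~$0$ with~$p$. The convergence of the left-hand side
is monotone by item~\ref{it:monotone}. \qedhere
\end{enumerate}
\end{proof}

\begin{thebibliography}{99}

\bibitem{Athey}
S.~Athey. Monotone comparative statics under uncertainty.
\emph{Quarterly Journal of Economics}, 117:187--223, 2002.

\bibitem{Banihashem}
K.~Banihashem, M.~Hajiaghayi, S.~Shin, and A.~Slivkins.
Bandit social learning: exploration under myopic behavior.
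arXiv:2302.07425, 2023.

\bibitem{Bellman}
R.~Bellman. A problem in the sequential design of experiments.
\emph{Sankhy\=a}, 16:221--229, 1956.

\bibitem{BerryFristedt}
D.~A. Berry and B.~Fristedt.
\emph{Bandit Problems: Sequential Allocation of Experiments}.
Chapman and Hall, 1985.

\bibitem{BertsekasShreve}
D.~P. Bertsekas and S.~E. Shreve.
\emph{Stochastic Optimal Control: The Discrete-Time Case}.
Athena Scientific, 1996.

\bibitem{BJK}
R.~N. Bradt, S.~M. Johnson, and S.~Karlin.
On sequential designs for maximizing the sum of $n$ observations.
\emph{Annals of Mathematical Statistics}, 27:1060--1074, 1956.

\bibitem{DeLara}
M.~De~Lara. Rationally biased learning.
arXiv:1709.02256, revised version (first version September 2017).

\bibitem{DenrellMarch}
J.~Denrell and J.~G. March.
Adaptation as information restriction: the hot stove effect.
\emph{Organization Science}, 12:523--538, 2001.

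\bibitem{Durrett}
R.~Durrett. \emph{Probability: Theory and Examples}.
Cambridge University Press, fifth edition, 2019.

\bibitem{Gittins}
J.~C. Gittins. Bandit processes and dynamic allocation indices.
\emph{Journal of the Royal Statistical Society, Series B}, 41:148--177, 1979.

\bibitem{Kaji}
T.~Kaji, M.~Kandori, and Y.~Yamamoto.
Persistent misperception with correctly specified models, Part~II: rational
under-learning. arXiv:2611.39027, 2026.

\bibitem{KarlinRubin}
S.~Karlin and H.~Rubin.
The theory of decision procedures for distributions with monotone likelihood
ratio. \emph{Annals of Mathematical Statistics}, 27:272--299, 1956.

\bibitem{LPT}
D.~Lamberton, G.~Pag\`es, and P.~Tarr\`es.
When can the two-armed bandit algorithm be trusted?
arXiv:math/0407128, 2004.

\bibitem{LeMensDenrell}
G.~Le~Mens and J.~Denrell.
Rational learning and information sampling: on the ``naivety'' assumption in
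sampling explanations of judgment biases.
\emph{Psychological Review}, 118:379--392, 2011.

\bibitem{Rothschild}
M.~Rothschild. A two-armed bandit theory of market pricing.
\emph{Journal of Economic Theory}, 9:185--202, 1974.

\bibitem{Wald}
A.~Wald. On cumulative sums of random variables.
\emph{Annals of Mathematical Statistics}, 15:283--296, 1944.

\bibitem{Yu}
Y.~Yu. Structural properties of Bayesian bandits with exponential family
distributions. arXiv:1103.3089, 2011.

\end{thebibliography}

\end{document}
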